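\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\DD}{\mathbb D}
\newcommand{\calG}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Lip}{\operatorname{Lip}}

\title{Pathwise Interpolation of Couplings and\\ Pencils of Curves on Wiener Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}
{\small Let $(W,\mu,H)$ be an abstract Wiener space and let $X,Y$ be random
variables of law $\mu$ with $Y-X\in H$ almost surely. Neither optimality nor
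integrability is assumed. For $1<q<\infty$ and $0<\eps\le1$ we construct, with
the help of additional randomness, a path $(Z_t)$ from $X$ to $Y$ such that the
law of each $Z_t$ is at most $(1+\eps)\mu$ and, \emph{almost surely},
$$
\Bigl(\int_0^1|\dot Z_t|_H^q\,dt\Bigr)^{1/q}\le C_q\,\eps^{-1+1/q}\,|Y-X|_H .
$$
The constant depends only on $q$. The power of $\eps$ is optimal, and the
statement is false for $\eps=0$ and for $q=\infty$. By duality we obtain
pencils of curves on the Wiener space. They give the Lusin--Lipschitz inequality
for Sobolev maps of exponent $1<p<\infty$ with values in any separable metric
space. They also give the uniqueness of flows of bounded compression for
integrable vector fields whose derivative is in $L^1(dt;L^p(\mu))$ for the
operator norm, with no Hilbert--Schmidt hypothesis.}

\section{Introduction}

Monge asked where each grain of a heap of earth should be sent. Once the
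destinations are chosen, one must still move the grains without piling them up
on the way. For the quadratic optimal assignment in $\R^n$, McCann \cite{Mc}
showed that straight lines will do. Feyel and \"Ust\"unel \cite{FU} carried this
theory to an abstract Wiener space $(W,\mu,H)$. For a target of finite entropy
they constructed the optimal map $T=I_W+\nabla\phi$ and proved that the images
of $\mu$ under $I_W+t\nabla\phi$, $0\le t\le1$, are absolutely continuous
\cite[Theorem 7.3]{FU}. They also proved that any other map with the same image
measure has the form $T\circ s$, where $s$ is a rotation, that is, a map
preserving $\mu$ \cite[Theorem 5.2]{FU}.

Convexity says nothing about the second factor, and for it the straight lines
fail completely. Take $W=\R^\N$, and let $s$ act on the $i$-th coordinate by
reversing each interval of the grid $2^{-i}\mathbb Z$ in the way that preserves
the Gaussian law. Then $|s(x)-x|_H\le1$. For $0<t<1$ and large $i$, the $i$-th
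coordinate of $(1-t)x+ts(x)$ misses a set whose Gaussian measure is bounded
below. Hence all the intermediate laws are singular with respect to $\mu$.

We prove here that every coupling with displacement in $H$ can nevertheless be
interpolated, and that each particle pays only in proportion to its own
displacement. If $X,Y$ have law $\mu$ and $Y-X\in H$, then for $1<q<\infty$ and
$0<\eps\le1$ there is a process with $Z_0=X$, $Z_1=Y$ and
\begin{equation}\label{intro}
\operatorname{law}(Z_t)\le(1+\eps)\mu,\qquad
\|\dot Z\|_{L^q([0,1],H)}\le C_q\,\eps^{-1+1/q}|Y-X|_H\quad\text{a.s.}
\end{equation}
This is Theorem \ref{main}. As in the generalized flows of Brenier \cite{Bre},
the path is random even when its endpoints are given.

Two lines of earlier work are close to this result. The first comes from
hydrodynamics. Shnirelman \cite{Shn} bounded Arnold's distance between two volume
preserving diffeomorphisms of $[0,1]^d$, $d\ge3$, by a power of their $L^2$
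distance, and Schiffer and Zizza \cite{SZ} obtained the power one, with a
constant depending on $d$. Their flows are deterministic and exactly
incompressible, and the speed is bounded by a norm of the whole displacement
field. Such a bound, even with a constant free of the dimension, allows slow
particles to be dragged along by fast ones. In \eqref{intro} this is excluded,
and a little compression is the unavoidable price.

The second line is the pointwise inequality
\begin{equation}\label{LL}
|f(x)-f(y)|\le|x-y|_H\,\bigl(G(x)+G(y)\bigr)
\end{equation}
for Sobolev functions \cite{Haj}. In $\R^n$ one takes for $G$ a dimensional
multiple of the maximal function of $|\nabla f|$. The proof integrates along a
pencil of curves from $x$ to $y$ \cite{Sem}, so it applies to maps with values in
any metric space \cite{HKST}. On the Wiener space the Cameron--Martin balls are
negligible and this argument is lost. Ambrosio, Bru\`e and Trevisan \cite{ABT}
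proved \eqref{LL} there for $1<p<\infty$ by means of Riesz transforms; see also
\cite{Sha}. Their function $G$ depends on $f$ and not only on $|\nabla f|_H$, no
curves are produced, and the vector valued version uses the Hilbert--Schmidt norm
of the derivative. From \eqref{intro} we recover the curves, and with them
arbitrary separable metric targets for $1<p<\infty$. We do not treat $p=1$.

Section \ref{prelim} fixes the notation. In Section \ref{innov} we observe the
point $X+t(Y-X)$ in white noise, and use the innovation process to replace it by
an exactly Gaussian vector. This way of coupling a measure with a Gaussian one
belongs to the circle of ideas of F\"ollmer \cite{Fol}, Eldan \cite{Eld} and
Eldan, Mikulincer and Zhai \cite{EMZ}. Our point is that the result is Lipschitz
in $t$ if the velocity is observed as well, through a second channel. Its
derivative is then estimated by forward and backward stochastic integrals, as in
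the decomposition of Lyons and Zheng \cite{LZ}.

That estimate is still an average one. If it is applied separately to the
particles with $|Y-X|_H\approx2^j$, the densities of the different classes may
add up without bound. Section \ref{bounded} contains the step which removes this
difficulty. By observing also whether the particle belongs to the class, we
dominate the density of most of the class by a function which is Lipschitz at the
scale $2^j$ and has a comparable integral. In Section \ref{general} these
functions take the place of balls in a covering argument of Vitali type, and the
main theorem follows. Section \ref{pencils} gives the pencils of curves, the
inequality \eqref{LL} and an application to flows of vector fields.

\section{Preliminaries and notations}\label{prelim}

Throughout, $\mu$ is a centered Gaussian measure with full support on a separable
Fr\'echet space $W$. Its Cameron--Martin space $H$ is compactly embedded in $W$.
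We write $\nabla$ for the derivative along $H$, and $\DD_{p,1}$ for the
completion of the smooth cylindrical functions under
$\|f\|_p+\|\,|\nabla f|_H\|_p$. The standard Gaussian measure on $\R^n$ is
denoted by $\gamma$. Fix an orthonormal basis of $H$ which lies in $W^\star$ and
separates the points of $W$. The coordinates $x_i$ identify $W$ with a Borel
subset of $\R^\N$, $H$ with $\ell^2$, and $\mu$ with the product Gaussian
measure. The projection on the first $n$ coordinates is $\pi_n$.

Let $\Sigma(\rho,\nu)$ be the set of couplings of $\rho$ and $\nu$. Let
$\Sigma_H$ be the set of positive measures on $W\times W$ which are carried by
$\{y-x\in H\}$ and whose two marginals are at most $\mu$. The mass of a measure
$\beta$ is written $|\beta|$.

For $1<q<\infty$ and $z\in C([0,1],W)$ put
$$
S_q(z)=\Bigl(\int_0^1|\dot z_t|_H^q\,dt\Bigr)^{1/q}
$$
if $z-z_0$ is an absolutely continuous curve in $H$, and $S_q(z)=\infty$
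otherwise. Equivalently, $S_q(z)^q$ is the supremum of
$\sum_i|\pi_n(z_{t_{i+1}}-z_{t_i})|^q(t_{i+1}-t_i)^{1-q}$ over all $n$ and all
partitions. Thus $S_q$ is lower semicontinuous, even on $C([0,1],\R^\N)$. We set
$$
\Omega_q(A)=\{z:\ S_q(z)\le A|z_1-z_0|_H<\infty\}.
$$
For a measure $\eta$ on paths, $\eta_t$ is the image of $\eta$ under
$z\mapsto z_t$, $\partial\eta$ is its image under $z\mapsto(z_0,z_1)$, and
$\bar\eta=\int_0^1\eta_t\,dt$. The symbol $C_q$ denotes a constant which depends
only on $q$ and may change from line to line. In particular it never depends on
the dimension.

We shall use two classical results. The first is the Burkholder--Davis--Gundy
inequality in a Hilbert space \cite{MR}. If $B$ is a Brownian motion, $A$ is an
adapted matrix process and $|A|$ is its Hilbert--Schmidt norm, then
\begin{equation}\label{bdg}
\Bigl\|\sup_R\Bigl|\int_0^RA\,dB\Bigr|\Bigr\|_q
\quad\text{and}\quad
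[A]_q:=\Bigl\|\Bigl(\int_0^\infty|A_r|^2dr\Bigr)^{1/2}\Bigr\|_q
\end{equation}
are equivalent up to a factor $C_q$.

The second is the duality theorem of Kellerer \cite[Section 2]{Kel}. For a Borel
function $c:W\times W\to[0,\infty]$, the supremum of $\int c\,d\beta$ over
$\Sigma(\mu,\mu)$ equals the infimum of $E[a]+E[b]$ over the integrable Borel
functions $a,b:W\to(-\infty,\infty]$ with $c(x,y)\le a(x)+b(y)$ everywhere. Since
$\inf a+\inf b\ge0$, we may take $a,b\ge0$. Putting $G=a+b$, we see that if the
supremum is smaller than $\kappa$, there is $G\ge0$ such that
\begin{equation}\label{kel}
E[G]<\kappa,\qquad c(x,y)\le G(x)+G(y)\quad\text{for all }x,y .
\end{equation}

\section{Some inequalities for the innovation process}\label{innov}

Fix $2\le q<\infty$. Let $X,Y$ have law $\gamma$ on $\R^n$, put $V=Y-X$, and let
$N$ be a real random variable. We assume that $U=(V,N)\in\R^{n+1}$ is bounded.
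Let $B$ and $B'$ be independent Brownian motions in $\R^n$ and $\R^{n+1}$,
independent of $(X,U)$. For $(t,\la)\in[0,1]^2$ define
$$
M=X+tV,\qquad \xi_r=rM+B_r,\qquad \xi'_r=r\la U+B'_r\qquad(r\ge0),
$$
and let $(\calG_r)$ be the filtration of $(\xi,\xi')$. By the Bayes formula, the
conditional law of $(X,U)$ given $\calG_r$ has, with respect to the law of
$(X,U)$, a density proportional to $e^h$. Here, for $u=(v,u_{n+1})$ and $m=x+tv$,
\begin{equation}\label{bayes}
h(x,u)=y\cdot m+\la\,y'\cdot u-\frac r2\bigl(|m|^2+\la^2|u|^2\bigr),
\qquad (y,y')=(\xi_r,\xi_r').
\end{equation}
We write $\langle\cdot\rangle$ and $\Cov$ for the mean and the covariance under
this conditional law, and set
$$
a=\langle m\rangle,\quad b=\langle u\rangle,\quad Q=\Cov(m,m),\quad
\Gamma=\Cov(m,u),\quad K=Q-\frac{I}{1+r}.
$$
The matrix $\Gamma_0=\Cov(m,v)$ consists of the first $n$ columns of $\Gamma$.
As $X$ is Gaussian and $U$ is bounded, all of these are smooth functions of
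$(r,y,y',t,\la)$.

By the innovation theorem \cite{FKK}, the processes
\begin{equation}\label{inn}
w_r=B_r+\int_0^r(M-a_s)\,ds,\qquad w'_r=B'_r+\la\int_0^r(U-b_s)\,ds
\end{equation}
form a standard $(\calG_r)$-Brownian motion in $\R^{2n+1}$, and
\begin{equation}\label{filter}
da=Q\,dw+\la\Gamma\,dw',\qquad db=\Gamma^{T}dw+\la\Cov(u,u)\,dw' .
\end{equation}
Define
$$
Z^R(t,\la)=\int_0^R\frac{dw_r}{1+r},\qquad Z(t,\la)=Z^\infty(t,\la).
$$
Then $Z(t,\la)$ has law $\gamma$ for every $(t,\la)$. Moreover $a_0=0$, and
$a_r\to M$ because $\xi_r/r\to M$. Hence
\begin{equation}\label{MZ}
M-Z=\int_0^\infty K\,dw+\la\int_0^\infty\Gamma\,dw'.
\end{equation}
Applying \eqref{bdg} and Doob's inequality to the martingales $b_r-b_0$ and
$a_r-Z^r$, we obtain
\begin{equation}\label{square}
[\Gamma]_q\le C_q\|U\|_q,\qquad [K]_q\le C_q\|M-Z\|_q .
\end{equation}

\begin{lemma}\label{drift}
Let $A(r,y,y')$ be a smooth matrix valued function of the appropriate size,
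evaluated at $(r,\xi_r,\xi'_r)$, and let
$(\dv_yA)_i=\sum_j\partial_{y_j}A_{ij}$. For every $R<\infty$, each of the
integrals
$$
\int_0^R\la A(U-b)\,dr,\qquad
\int_0^R\Bigl\{\dv_yA+A\Bigl(a-\frac{\xi}{r}\Bigr)\Bigr\}dr,
$$
$$
\int_0^R\Bigl\{\dv_{y'}A+A\Bigl(\la b-\frac{\xi'}{r}\Bigr)\Bigr\}dr
$$
has $L^q$ norm at most $C_q[A]_q$.
\end{lemma}

\begin{proof}
By \eqref{inn}, the first integral is $\int_0^RA\,dw'-\int_0^RA\,dB'$. These are
It\^o integrals, the first in $(\calG_r)$ and the second in the filtration of
$(B,B')$ enlarged by $(X,U)$. So \eqref{bdg} applies to both.

For the second integral consider, as in \cite{JY},
$$
\hat B_r=B_r-\int_0^r\frac{B_s}{s}\,ds=\xi_r-\int_0^r\frac{\xi_s}{s}\,ds .
$$
A computation of covariances shows that $\hat B$ is a Brownian motion and that
$(\hat B_s)_{s\le r}$ is independent of
$\mathcal H_r=\sigma(X,U,B',(B_s)_{s\ge r})$. The increments of $\hat B$ after
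$r$ are $\mathcal H_r$-measurable. Thus $s\mapsto\hat B_R-\hat B_{R-s}$ is a
Brownian motion in the filtration $(\mathcal H_{R-s})$, to which $A_{R-s}$ is
adapted. Denote the corresponding It\^o integral by $J$.

Let the mesh of a partition $(r_i)$ of $[0,R]$ tend to zero. In probability,
\begin{align*}
\sum_iA_{r_{i+1}}(\xi_{r_{i+1}}-\xi_{r_i})&\to J+\int_0^RA\,\frac{\xi}{r}\,dr,\\
\sum_iA_{r_i}(\xi_{r_{i+1}}-\xi_{r_i})&\to\int_0^RA\,dw+\int_0^RAa\,dr .
\end{align*}
The difference of the two sums tends to the covariation of $A$ and $\xi$, which
is $\int_0^R\dv_yA\,dr$. The second integral of the lemma therefore equals
$J-\int_0^RA\,dw$, and \eqref{bdg} applies again. The third one is treated in the
same way, with $B'$ in place of $B$.
\end{proof}

\begin{theorem}\label{lip}
Let $\mathcal C$ be the polygonal line through $(0,0)$, $(0,1)$, $(1,1)$ and
$(1,0)$, parametrized by arc length. Then $Z(0,0)=X$, $Z(1,0)=Y$, and the map
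$Z:\mathcal C\to L^q$ is Lipschitz with constant $C_q\|U\|_q$.
\end{theorem}

\begin{proof}
At the two ends $\la=0$ and $M$ has law $\gamma$. Thus $K=0$, and $Z=M$ by
\eqref{MZ}.

For $R<\infty$, formula \eqref{inn} shows that $Z^R$ is almost surely a $C^1$
function of $(t,\la)$, and that
$\partial Z^R=\int_0^R(1+r)^{-1}\partial(M-a)\,dr$. Here the derivatives are total
ones, taken with $X,U,B,B'$ fixed. From \eqref{bayes},
$$
\partial_th=rV\cdot m+(\xi-rm)\cdot v,\qquad
\partial_\la h=r\la U\cdot u+(\xi'-r\la u)\cdot u ,
$$
while $\partial_ta=\langle v\rangle+\Cov(m,\partial_th)$ and
$\partial_\la a=\Cov(m,\partial_\la h)$. With a tilde denoting centering,
$$
\dv_y\Gamma_0=\langle\tilde m\,(\tilde m\cdot\tilde v)\rangle,\qquad
\dv_{y'}\Gamma=\la\langle\tilde m\,|\tilde u|^2\rangle .
$$
Consequently
$$
\Cov(m,m\cdot v)=Q\langle v\rangle+\Gamma_0a+\dv_y\Gamma_0,\qquad
\la\Cov(m,|u|^2)=2\la\Gamma b+\dv_{y'}\Gamma ,
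$$
and we arrive at
\begin{align}
\partial_\la(M-a)&=-r\la\Gamma(U-b)
 +r\Bigl\{\dv_{y'}\Gamma+\Gamma\Bigl(\la b-\frac{\xi'}r\Bigr)\Bigr\},\label{dl}\\
\partial_t(M-a)&=(I-rQ)(V-\langle v\rangle)
 +r\Bigl\{\dv_y\Gamma_0+\Gamma_0\Bigl(a-\frac\xi r\Bigr)\Bigr\}.\label{dt}
\end{align}

Put $\kappa=r/(1+r)$. Lemma \ref{drift} with $A=\kappa\Gamma$, together with
\eqref{dl} and \eqref{square}, gives $\|\partial_\la Z^R\|_q\le C_q\|U\|_q$. We
integrate in $\la$ and let $R\to\infty$. This proves the assertion on the two
vertical sides of $\mathcal C$.

On the horizontal side we have $\la=1$. Note that
$$
\frac{I-rQ}{1+r}=\frac{I}{(1+r)^2}-\kappa K .
$$
The first term on the right contributes at most $2\|V\|_q$ to
$\|\partial_tZ^R\|_q$. The second gives an integral of the first type in Lemma
\ref{drift}, because $V-\langle v\rangle$ consists of the first $n$ coordinates
of $U-b$. The last term of \eqref{dt} gives an integral of the second type, with
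$A=\kappa\Gamma_0$. Hence, by \eqref{square},
\begin{equation}\label{gron}
\|\partial_tZ^R(t,1)\|_q\le C_q\bigl(\|U\|_q+\phi(t)\bigr),\qquad
\phi(t)=\|X+tV-Z(t,1)\|_q .
\end{equation}
The function $\phi$ is bounded, since $Z(t,1)$ has law $\gamma$. Integrating
\eqref{gron} and letting $R\to\infty$, we see first that $\phi$ is Lipschitz, and
then that $|\phi'|\le C_q(\|U\|_q+\phi)$ almost everywhere. The vertical side
gives $\phi(0)\le C_q\|U\|_q$. By Gronwall's lemma $\phi\le C_q\|U\|_q$ on
$[0,1]$, and \eqref{gron} finishes the proof.
\end{proof}

\section{Construction of the paths for bounded displacements}\label{bounded}

We now use the extra coordinate $N$ to smooth the density of a marked family of
particles.

\begin{proposition}\label{single}
For $2\le q<\infty$ there is a constant $A_q$ with the following property. Let
$\sigma>0$, and let $\beta$ be a measure on $\R^n\times\R^n$ which is carried by
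$\{|y-x|\le\sigma\}$ and has marginals at most $\gamma/2$. Then there exist a
measure $\eta$ on paths and a function $f:\R^n\to[0,1]$ such that
$$
\partial\eta\le\beta,\qquad |\eta|\ge\tfrac12|\beta|,\qquad
S_q\le A_q\sigma\quad\eta\text{-a.e.},
$$
$$
\bar\eta\le f\gamma,\qquad \int f\,d\gamma\le2|\beta|,\qquad
\Lip f\le A_q/\sigma .
$$
\end{proposition}

\begin{proof}
Let $\beta_1,\beta_2$ be the marginals of $\beta$. We construct $(X,Y)$ on three
disjoint events. On the first one, called $D$, the pair $(X,Y)$ is distributed
according to $\beta$. On the second, $(Y,X)$ is distributed according to $\beta$.
On the third, $X=Y$ is distributed according to $\gamma-\beta_1-\beta_2$. Then
$X$ and $Y$ have law $\gamma$. We apply Section \ref{innov} with $N=\sigma1_D$,
so that $\|U\|_q^q\le C_q\sigma^q|\beta|$.

Let $\theta=1-1/(2q)$. On the three successive thirds of $[0,1]$, define
$(t(s),\la(s))$ to be
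$$
(0,(3s)^\theta),\qquad(3s-1,1),\qquad(1,(3-3s)^\theta).
$$
The speed of this parametrization of $\mathcal C$ belongs to $L^q(ds)$. By Theorem
\ref{lip} and the reflexivity of $L^q$, the curve $\zeta_s=Z(t(s),\la(s))$ is the
integral of a derivative in $L^q(ds\times dP)$. It thus has a version with
absolutely continuous trajectories, for which $\zeta_0=X$, $\zeta_1=Y$ and
$E[S_q(\zeta)^q]\le C_q\sigma^q|\beta|$. If $A_q$ is large enough, then
$P(S_q(\zeta)>A_q\sigma)\le|\beta|/4$.

Write $B''$ and $w''$ for the last coordinates of $B'$ and $w'$. Consider the event
\begin{equation}\label{typ}
B''_r\ge-\frac{2^{-k}\sigma r}{4}-\frac{6k}{2^{-k}\sigma}
\qquad\text{for all }r\ge0\text{ and all integers }k\ge1 .
\end{equation}
It is independent of $D$, and its complement has probability at most
$\sum_ke^{-3k}<1/4$. Let $D_0$ be the part of $D$ on which \eqref{typ} holds and
$S_q(\zeta)\le A_q\sigma$. Define $\eta$ as the distribution of $\zeta$ on $D_0$.
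The first three assertions are then satisfied.

To construct $f$, fix $0<s<1$. Let $\la=\la(s)$ and $\alpha=\la\sigma$, and choose
$k\ge1$ with $2^{-k}<\la\le2^{1-k}$. As $\la>0$, the continuous martingale
$p_r=P(D\,|\,\calG_r)$ converges to $1_D$. The stopping time
$\tau=\inf\{r:p_r\ge1/2\}$ is therefore finite on $D$, and
$P(\tau<\infty)\le2|\beta|$ by Doob's inequality. On $D_0$ we have, by
\eqref{inn} and \eqref{typ},
$$
w''_\tau=B''_\tau+\alpha\int_0^\tau(1-p_r)\,dr\ge\frac{\alpha\tau}4-\frac{12k}\alpha .
$$
Hence, up to a negligible set, $D_0$ is contained in
$$
O=\{\tau<\infty,\ \alpha w''_\tau\ge\alpha^2\tau/4-12k\}.
$$
Put $f_s(z)=P(O\,|\,Z=z)$, where $Z=\zeta_s$. Then
\begin{equation}\label{fs}
\eta_s\le f_s\gamma,\qquad 0\le f_s\le1,\qquad \int f_s\,d\gamma\le2|\beta| .
\end{equation}

We claim that $f_s$ has a Lipschitz version. Let $r_l=lk/\alpha^2$, and for
$l\ge1$ let $O_l=O\cap\{r_{l-1}\le\tau<r_l\}$. This event belongs to
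$\calG_{r_l}$, and it is contained in
$$
\Bigl\{\sup_{r\le r_l}\alpha w''_r\ge k(l-49)/4\Bigr\}.
$$
The last event has probability at most
$\delta_l=\exp\bigl(-((l-49)^+)^2/(32l)\bigr)$. It is also \emph{independent of
$w$}, because $(w,w')$ is a standard Brownian motion. Consequently
$$
P(O_l\,|\,Z^{r_l})=\varphi_l(Z^{r_l})\qquad\text{with}\quad0\le\varphi_l\le\delta_l .
$$
Since $Z-Z^{r_l}$ is independent of $\calG_{r_l}$, we have
$P(O_l\,|\,Z)=E[\varphi_l(Z^{r_l})\,|\,Z]$. With $\kappa=r_l/(1+r_l)$, this reads
$$
P(O_l\,|\,Z=z)=\int\varphi_l\bigl(\kappa z+\sqrt{\kappa(1-\kappa)}\,x\bigr)\,\gamma(dx).
$$
Differentiating the Gaussian kernel in a fixed direction, we find that this
function has Lipschitz constant at most
$\delta_l\sqrt{\kappa/(1-\kappa)}=\delta_l\sqrt{r_l}$. Summing over $l$ gives
$$
\Lip f_s\le\frac{\sqrt k}{\alpha}\sum_{l\ge1}\sqrt l\,\delta_l
\le\Lambda(s):=\frac{C\sqrt{1+\log_2(1/\la(s))}}{\sigma\la(s)},
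$$
where $C$ is an absolute constant.

We may assume that $f_s(z)$ is jointly measurable. Indeed, if $\rho_s(z)$ is a
jointly measurable density of $\eta_s$ with respect to $\gamma$, we can replace
$f_s$ by the smaller function
$z\mapsto\operatorname{ess\,sup}_x(\rho_s(x)-\Lambda(s)|z-x|)^+$. It is still
$\Lambda(s)$-Lipschitz and satisfies \eqref{fs}. Finally put $f=\int_0^1f_s\,ds$.
Since $\theta<1$, we have $\int_0^1\Lambda(s)\,ds\le C_q/\sigma$, and it remains
to enlarge $A_q$.
\end{proof}

\section{Construction of the paths in the general case}\label{general}

We begin by moving a fixed proportion of the mass, with all the sizes of
displacement present at once.

\begin{lemma}\label{vitali}
Let $2\le q<\infty$, and let $\beta$ be a measure on $\R^n\times\R^n$ with
marginals at most $\gamma/2$. There is a measure $\eta$ on $\Omega_q(2A_q)$ with
$$
\partial\eta\le\beta,\qquad|\eta|\ge|\beta|/8,\qquad\bar\eta\le C_q\gamma .
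$$
\end{lemma}

\begin{proof}
The part of $\beta$ on the diagonal is realized by constant paths, so we may
suppose that it vanishes. Let $\beta^j$ be the restriction of $\beta$ to
$\{2^{j-1}<|y-x|\le2^j\}$. Choose finitely many integers $j$ such that
$\sum_j|\beta^j|\ge|\beta|/2$, and treat them in decreasing order. Suppose that
the functions $f_i$, $i>j$, have been constructed, and put $F_j=\sum_{i>j}f_i$.
Let $\tilde\beta^j$ be the restriction of $\beta^j$ to $\{F_j(x)\le1\}$.
Proposition \ref{single}, applied to $\tilde\beta^j$ with $\sigma=2^j$, gives
$\eta^j$ and $f_j$. The measure $\eta=\sum_j\eta^j$ is carried by
$\Omega_q(2A_q)$, and $\partial\eta\le\beta$.

We have $\Lip F_j\le A_q2^{-j}$. The paths of $\eta^j$ start in $\{F_j\le1\}$ and
have length at most $A_q2^j$, so they remain in $\{F_j\le1+A_q^2\}$. Therefore
$$
\frac{d\bar\eta}{d\gamma}\le\sum_jf_j\,1_{\{F_j\le1+A_q^2\}}\le2+A_q^2 .
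$$
For the last inequality, note that at a given point the sum equals $F_j+f_j$,
where $j$ is the smallest index with $F_j\le1+A_q^2$.

Every discarded pair $(x,y)$ satisfies $F(x)>1$, where $F=\sum_jf_j$. The
discarded mass is thus at most $\frac12\int F\,d\gamma\le\sum_j|\tilde\beta^j|$.
It follows that $|\beta|/2\le2\sum_j|\tilde\beta^j|\le4|\eta|$.
\end{proof}

To move all the mass, we let the particles accelerate in the crowded regions. This
is easier to arrange on the dual side.

\begin{lemma}\label{all}
Let $2\le q<\infty$ and $A=4A_{2q}$. For every measure $\beta$ on
$\R^n\times\R^n$ with marginals at most $\gamma$, there is a measure $\eta$ on
$\Omega_q(A)$ with $\partial\eta=\beta$ and $\bar\eta\le C_q\gamma$.
\end{lemma}

\begin{proof}
By homogeneity we may assume that the marginals are at most $\gamma/2$. Let $g$
be a bounded continuous function with $\inf g>0$. Put $\delta=1/(2q)$,
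$h=g^{1/(1+\delta)}$ and
$$
c(x,y)=\min\Bigl\{\int_0^1h(z_t)\,dt:\ z\in\Omega_{2q}(2A_{2q}),\ z_0=x,\ z_1=y\Bigr\}.
$$
By the Arzel\`a--Ascoli theorem, the minimum is attained and $c$ is lower
semicontinuous. For $\ell>0$ apply Lemma \ref{vitali}, with exponent $2q$, to the
restriction of $\beta$ to $\{c>2\ell\}$. Almost every path so obtained satisfies
$\int_0^1(h-\ell)^+(z_t)\,dt\ge\ell$. Hence
$$
\ell\,\beta(c>2\ell)\le C_q\int(h-\ell)^+d\gamma .
$$
Multiplying by $\ell^{\delta-1}$ and integrating over $\ell>0$, we get
\begin{equation}\label{strong}
\int c^{1+\delta}d\beta\le C_q\int h^{1+\delta}d\gamma=C_q\int g\,d\gamma .
\end{equation}

Let $z$ be a minimizer for $c=c(x,y)$, and set
$$
\omega_t=\Bigl(1+\frac{h(z_t)}c\Bigr)^{\delta},\qquad
\varkappa=\int_0^1\frac{dt}{\omega_t}.
$$
Then $\int_0^1\omega_t^{2q}dt=2$, and $1/2\le\varkappa\le1$ by Jensen's
inequality. Let $\tilde z$ be the same path, run in the time $s\in[0,1]$ defined
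by $ds=dt/(\varkappa\omega_t)$. By the Cauchy--Schwarz inequality,
$$
S_q(\tilde z)^q=\int_0^1|\dot z_t|^q(\varkappa\omega_t)^{q-1}dt\le\sqrt2\,S_{2q}(z)^q ,
$$
so that $\tilde z\in\Omega_q(A)$. Moreover
\begin{equation}\label{repar}
\int_0^1g(\tilde z_s)\,ds=\frac1\varkappa\int_0^1\frac{h(z_t)^{1+\delta}}{\omega_t}\,dt
\le2\,c(x,y)^{1+\delta}.
\end{equation}

Let $\mathcal P$ be the set of measures $\eta$ on $\Omega_q(A)$ with
$\partial\eta=\beta$. The paths of $\Omega_q(A)$ which satisfy the bound
\eqref{repar} form a Borel set, and we have shown that every pair $(x,y)$ is
joined by one of them. The Jankov--von Neumann selection theorem
\cite[Theorem 18.1]{Kec} and \eqref{strong} give $\eta\in\mathcal P$ such that
\begin{equation}\label{mm}
\int g\,d\bar\eta-C_q\int g\,d\gamma\le0 .
\end{equation}
The set $\mathcal P$ is convex. It is weakly compact, because $\Omega_q(A)$ is
closed and its paths with bounded endpoints are equicontinuous. The left side of
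\eqref{mm} is affine and continuous in $\eta$, and affine in $g$, which ranges
over a convex set. By the minimax theorem \cite{Fan}, a single
$\eta\in\mathcal P$ satisfies \eqref{mm} for all $g$. This means that
$\bar\eta\le C_q\gamma$.
\end{proof}

\begin{theorem}\label{main}
Let $(W,\mu,H)$ be an abstract Wiener space, $1<q<\infty$ and $0<\eps\le1$. For
every $\beta\in\Sigma_H$ there is a measure $\eta$ on $C([0,1],W)$ such that
$\partial\eta=\beta$,
$$
\eta_t\le(1+\eps)\mu\qquad\text{for every }t\in[0,1],
$$
and, for $\eta$-almost every path $z$,
$$
\Bigl(\int_0^1|\dot z_t|_H^q\,dt\Bigr)^{1/q}\le C_q\,\eps^{-1+1/q}\,|z_1-z_0|_H .
$$
The constant $C_q$ depends only on $q$. In particular, the theorem applies to
$\beta=(I_W\times s)\mu$ for every rotation $s=I_W+\alpha$ with $\alpha:W\to H$
measurable.
\end{theorem}

\begin{proof}
We first extend Lemma \ref{all} to $W$. Since $S_q$ increases with $q$, it is
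enough to do this for $q\ge2$. Apply the lemma to $(\pi_n\times\pi_n)\beta$, and
call the result $\eta^n$. Choose $(x,y)$ according to $\beta$ and put
$\rho=|y-x|_H$. Then choose $z^n$ according to the conditional law of $\eta^n$
given the endpoints $(\pi_nx,\pi_ny)$. We have $S_q(z^n)\le A\rho$, so the
distributions of $(\rho,z^n)$ on $\R_+\times C([0,1],\R^\N)$ are tight.

Under any limit point, $(\rho,z_0,z_1)$ is distributed as $(|y-x|_H,x,y)$ under
$\beta$, and $S_q(z)\le A\rho$ by lower semicontinuity. In particular $z_0\in W$
and $z-z_0$ is a continuous curve in $H$. The bound on $\overline{\eta^n}$ passes
to the limit on continuous cylindrical functions. We thus obtain a measure
$\eta'$ on $\Omega_q(A)$ with $\partial\eta'=\beta$ and
$\overline{\eta'}\le\Lambda\mu$, where $A$ and $\Lambda\ge1$ depend only on $q$.

It remains to stagger the departures. Let $\theta=\eps/(2\Lambda)$, and let $T$
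be independent of the path and uniform on $[0,1-\theta]$. The particle waits at
$z_0$ until time $T$, runs through $z$ during $[T,T+\theta]$, and then waits at
$z_1$. This multiplies $S_q$ by $\theta^{-1+1/q}$. The distribution $\eta$ of the
new path satisfies
$$
\eta_t\le P(T\ge t)\,\mu+P(T\le t-\theta)\,\mu+\frac{\theta}{1-\theta}\,\overline{\eta'}
\le(1+\eps)\mu . \qedhere
$$
\end{proof}

\begin{remark}
The power of $\eps$ is optimal, and $\eps=0$ is impossible. Let $s$ change the
sign of $x_1$ on the set $\{1<|x_1|<2\}$, whose measure we call $m$, and let it
fix all the other points. Suppose that $\eta$ is carried by $\Omega_q(A)$, that
$\partial\eta=(I_W\times s)\mu$ and that $\eta_t\le(1+\eps)\mu$. The fixed points
cannot move. So at each time the moving particles have mass at most $\eps$ in the
slab $\{|x_1|<1\}$, and some of them cross it in time at most $\eps/m$. H\"older's
inequality gives $2\le4A(\eps/m)^{1-1/q}$.
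\end{remark}

\begin{remark}
The value $q=\infty$ is impossible too, whatever bound is allowed on the density.
Let $s$ change the sign of $x_1$ everywhere. Suppose that
$|\dot z_t|_H\le A|z_1-z_0|_H$ and $\bar\eta\le\Lambda\mu$. A particle with
$|x_1|>h$ spends at least the time $h/(A|x_1|)$ in the slab $\{|x_1|<h\}$, whose
measure is at most $h$. Hence $A\Lambda\ge E[|x_1|^{-1}1_{\{|x_1|>h\}}]$, and the
right side tends to infinity as $h\to0$.
\end{remark}

The following consequence extends the absolutely continuous interpolation of
\cite[Theorem 7.3]{FU}, with curved paths, to couplings which are not optimal.

\begin{corollary}
Let $1<q<\infty$, let $L_0,L_1$ be probability densities with respect to $\mu$,
and let $\beta\in\Sigma(L_0\mu,L_1\mu)$ be carried by $\{y-x\in H\}$. There is a
measure $\eta$ on $\Omega_q(C_q)$ with $\partial\eta=\beta$ such that each
$\eta_t$ has a density $L_t$, and
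$$
E[(L_t-8\ell)^+]\le E[L_01_{\{L_0>\ell\}}]+E[L_11_{\{L_1>\ell\}}]\qquad(\ell>0).
$$
In particular, $(L_t)$ is bounded in $L^p(\mu)$, or in $L\log L$, as soon as
$L_0$ and $L_1$ belong to that space.
\end{corollary}

\begin{proof}
For $k\in\mathbb Z$, let $\beta^k$ be the restriction of $\beta$ to
$\{2^{k-1}<L_0(x)\vee L_1(y)\le2^k\}$. Then $2^{-k}\beta^k\in\Sigma_H$. Theorem
\ref{main} with $\eps=1$ realizes $\beta^k$ by a measure $\eta^k$ with
$\eta_t^k\le2^{k+1}\mu$. Put $\eta=\sum_k\eta^k$, and choose $j$ with
$\ell\le2^j<2\ell$. The terms with $k\le j$ have total density at most $8\ell$.
The others have total mass at most $\beta(L_0(x)\vee L_1(y)>\ell)$. The last
assertion follows by integrating in $\ell$.
\end{proof}

\section{Pencils of curves and the Lusin--Lipschitz inequality}\label{pencils}

The dual form of Theorem \ref{main} is a statement about every pair of points at
finite Cameron--Martin distance. One function $G$ serves for all distances at
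once.

\begin{theorem}\label{curves}
Let $1<q<\infty$, and let $g:W\to[0,\infty]$ be a Borel function with
$0<E[g]<\infty$. There is a Borel function $G:W\to[0,\infty]$ with
$E[G]\le3E[g]$ such that any $x,y\in W$ with $y-x\in H$ are joined by a path $z$
satisfying
$$
S_q(z)\le C_q|y-x|_H,\qquad\int_0^1g(z_t)\,dt\le G(x)+G(y).
$$
\end{theorem}

\begin{proof}
Choose a lower semicontinuous function $\tilde g\ge g$ with
$E[\tilde g]<\frac32E[g]$. Let $\psi(x,y,\rho)$ be the infimum of
$\int_0^1\tilde g(z_t)\,dt$ over the paths from $x$ to $y$ with $S_q(z)\le\rho$.
Consider a sequence of paths with convergent starting points and bounded $S_q$.
Along a subsequence the derivatives converge weakly in $L^q([0,1],H)$. The paths
then converge pointwise in $W$, because $H$ is compactly embedded. By Fatou's
lemma, $\psi$ is lower semicontinuous, and the infimum is attained whenever there
is an admissible path.

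Let $A\ge1$ be the constant of Theorem \ref{main} for $\eps=1$. Define the Borel
function $c(x,y)=\psi(x,y,A|y-x|_H)$ if $y-x\in H$, and $c(x,y)=0$ otherwise.
Given $\beta\in\Sigma(\mu,\mu)$, apply Theorem \ref{main} to its restriction to
$\{y-x\in H\}$. This gives
$\int c\,d\beta\le\int\tilde g\,d\bar\eta\le2E[\tilde g]<3E[g]$, and we conclude
by \eqref{kel}.
\end{proof}

For instance, let $g$ be the indicator of a set $D$ of positive measure, and let
$0<\theta<1$. Outside a set of measure $6\mu(D)/\theta$, any two points with
$y-x\in H$ are joined by a path with $S_q(z)\le C_q|y-x|_H$ which spends at most
the time $\theta$ in $D$.

We now show that the function $G$ in \eqref{LL} can be chosen to depend only on a
majorant of the gradient.

\begin{theorem}\label{lusin}
Let $1<p<\infty$ and $0\le g\in L^p(\mu)$. There is $G\ge0$ with
$\|G\|_p\le C_p\|g\|_p$ and the following property. For each $f\in\DD_{p,1}$ with
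$|\nabla f|_H\le g$, there is a negligible set outside which
$$
|f(x)-f(y)|\le|x-y|_H\bigl(G(x)+G(y)\bigr)\qquad\text{whenever }x-y\in H .
$$
\end{theorem}

\begin{proof}
We may assume $\|g\|_p>0$. Let $(f_k)$ be any sequence of Borel functions in
$\DD_{p,1}$ with $|\nabla f_k|_H\le g$. Put
$$
\Delta(x,y)=\sup_k\frac{|f_k(x)-f_k(y)|}{|x-y|_H}
$$
if $0\ne x-y\in H$, and $\Delta(x,y)=0$ otherwise. Given $\beta\in\Sigma_H$, take
$\eta$ from Theorem \ref{main}, with $\eps=1$ and $q=p/(p-1)$. For a smooth
cylindrical function $f$, H\"older's inequality gives
$$
|f(z_1)-f(z_0)|\le C_q|z_1-z_0|_H\Bigl(\int_0^1|\nabla f(z_t)|_H^p\,dt\Bigr)^{1/p}
\qquad\eta\text{-a.e.}
$$
As $\eta_t\le2\mu$, this extends by approximation to every $f\in\DD_{p,1}$. Hence
$\Delta(z_0,z_1)^p\le C_p\int_0^1g(z_t)^p\,dt$ almost everywhere, and
\begin{equation}\label{quot}
\int\Delta^p\,d\beta\le C_p\,E[g^p]\qquad\text{for every }\beta\in\Sigma_H .
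\end{equation}
By \eqref{kel} we have $\Delta(x,y)^p\le G(x)^p+G(y)^p$ everywhere, for some $G$
with $\|G\|_p\le C_p\|g\|_p$. Now choose $(f_k)$ dense, for the norm of
$L^p(\mu)$, in $\{f\in\DD_{p,1}:|\nabla f|_H\le g\}$. Every $f$ in this set is the
almost sure limit of a sequence of the $f_k$, and the inequality passes to the
limit.
\end{proof}

\begin{corollary}
Let $1<p<\infty$ and $0\le g\in L^p(\mu)$. Let $F$ be a measurable map from $W$
to a separable metric space $(S,d)$. Assume that $d(F,s)\in\DD_{p,1}$ and
$|\nabla d(F,s)|_H\le g$ for each $s\in S$. Then, with $G$ as in Theorem
\ref{lusin} and outside a negligible set,
$$
d(F(x),F(y))\le|x-y|_H\bigl(G(x)+G(y)\bigr)\qquad\text{whenever }x-y\in H .
$$
In particular, for each $\ell>0$ the map $F$ is $\ell$-Lipschitz along $H$ outside
a set of measure at most $C_p\ell^{-p}E[g^p]$.
\end{corollary}

\begin{proof}
Apply the theorem to the functions $d(F,s)$, with $s$ in a countable dense subset
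of $S$, and take the supremum over $s$.
\end{proof}

\subsection{Flows of vector fields under an operator norm hypothesis}

Peters \cite{Pet} constructed flows on the Wiener space under an exponential
integrability condition on the operator norm of the derivative. The theory of
Ambrosio and Figalli \cite{AF} requires only a power to be integrable, but uses
the Hilbert--Schmidt norm of the symmetric part of the derivative. The
quantitative estimates of \cite{ABT} also use the Hilbert--Schmidt norm. For
uniqueness and stability, a power of the operator norm is enough. Once
\eqref{quot} is known, the argument is that of Crippa and De Lellis \cite{CDL}.

\begin{theorem}
Let $1<p<\infty$, and let $v,v':[0,1]\times W\to H$ be Borel maps which are
integrable for $dt\times\mu$. Assume that for almost every $t$ and every $h\in H$
we have $(v_t,h)_H\in\DD_{p,1}$ and $|\nabla(v_t,h)_H|_H\le g_t|h|_H$, where
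$\int_0^1\|g_t\|_p\,dt<\infty$. Let
$$
X_t=X_0+\int_0^tv_s(X_s)\,ds,\qquad X'_t=X_0+\int_0^tv'_s(X'_s)\,ds
$$
be processes whose laws at each time are at most $\Lambda\mu$. Then, for every
$\delta>0$,
$$
E\Bigl[\sup_{t\le1}\log\Bigl(1+\frac{|X_t-X'_t|_H}{\delta}\Bigr)\Bigr]
\le C_p\Lambda^{1/p}\int_0^1\|g_t\|_p\,dt
+\frac\Lambda\delta\,\|v-v'\|_{L^1(dt\times\mu)} .
$$
In particular, if $v=v'$, then $X=X'$ almost surely.
\end{theorem}

\begin{proof}
With the convention $0/0=0$, the derivative of the logarithm is at most
$$
\frac{|v_t(X_t)-v_t(X'_t)|_H}{|X_t-X'_t|_H}+\frac{|v_t-v'_t|_H(X'_t)}{\delta}.
$$
The law of $(X_t,X'_t)$, divided by $\Lambda$, belongs to $\Sigma_H$. Apply
\eqref{quot} to $f_k=(v_t,h_k)_H$, where $(h_k)$ is dense in the unit ball of $H$.
It shows that the first term has expectation at most
$C_p\Lambda^{1/p}\|g_t\|_p$. The second has expectation at most
$\Lambda\delta^{-1}\int|v_t-v'_t|_H\,d\mu$. Integration in $t$ gives the
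inequality. If $v=v'$, let $\delta\to0$.
\end{proof}

\end{document}
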